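# How Much Is an Action Pruner Worth? Tight Bounds for Noiseless Self-Play Search with an Unknown Exact Pruner

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) can speed up game-tree search by cutting the $K$ actions at each state down to $k$. We ask how much of this saving a search algorithm can recover by learning the pruner while it searches. We count simulations in deterministic turn-based zero-sum games with $H$ rounds and noiseless payoffs from a fixed finite set. The pruner is exact, meaning that it keeps an optimal action at every state. Given the pruner, the classical cost is $\Theta(\lambda_k^{2H})$, where $\lambda_k=k/2+O(1)$.

Suppose the pruner is an unknown member of a known class of size $M$. For fixed $2\le k<K$ and sufficiently deep games, we prove that the worst-case cost rises by a factor $\Theta((\log M)^{\kappa})$ if $K<\lambda_k^2$, and by a factor $\Theta(M^{\theta})$ if $K>\lambda_k^2$. Both exponents are explicit and lie in $(0,1)$.

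We also determine the cost for the state-independent pruners analysed by Guo et al. (2024), for fixed $k\ge2$ and all $K>k$ and $H\ge k$. Being given such a pruner saves a factor $\Theta(K^k)$. If every state has either one optimal action or only optimal actions, the saving tends to $1$ as $H$ grows.

## 1 Introduction

LLMs carry a great deal of prior knowledge about games, and tree search can turn that knowledge into reliable play. Guo et al. (2024) combine the two by using an LLM as an action pruner and as a critic inside Monte-Carlo Tree Search (MCTS). They bound the error after $N$ simulations by

$$\tilde O\Bigl(\frac{|\tilde{\mathcal A}|}{\sqrt N}+\epsilon_{\rm pruner}+\epsilon_{\rm critic}\Bigr).$$

Here the pruned action set $\tilde{\mathcal A}\subset\mathcal A$ is assumed to be the same at every state. They measure the benefit of the pruner by noting that, without it, $k=|\tilde{\mathcal A}|$ is replaced by $K=|\mathcal A|$. This suggests a saving of $(K/k)^2$ in simulations.

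That comparison is between two upper bounds for one algorithm, and their constants hide the depth and the action gaps. It also overlooks that the mere existence of a simple pruner is useful information. An algorithm that knows a simple pruner exists can try to learn it during the search. The worth of the LLM is the saving that remains against the best such algorithm.

We compute this worth for exact pruners and noiseless payoffs. The two extremes are classical. Let

$$\lambda_j=\frac{j-1+\sqrt{j^2+14j+1}}{4}.\tag{1}$$

The worst-case cost is $\Theta(\lambda_k^{2H})$ when the pruner is given and $\Theta(\lambda_K^{2H})$ when nothing is known about it (Saks and Wigderson, 1986; Santha, 1995). If the pruner is one of $M$ candidates, a saddlepoint algorithm of Bienstock et al. (1991) yields $O(M\lambda_k^{2H})$. This is the best bound in terms of $M$ that we can extract from earlier work. For fixed $2\le k<K$, we show that its linear dependence on $M$ is never optimal.

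The improvement relies on there being two players. To check a proposed strategy, one branches only on the opponent's actions. This gives growth at most $K$ per round, whereas finding the strategy has growth $\lambda_k^2$ per round. When $K<\lambda_k^2$, that is, when $k$ exceeds about $2\sqrt K$, a guessed pruner can be checked against all actions for a constant times the cost of using it.

The paper makes three contributions.

1. For classes of $M$ pruners, we prove matching upper and lower bounds on both sides of the threshold $K=\lambda_k^2$ (Theorem 5.3). For fixed $K,k$ and deep enough games, an exact pruner described by $b$ bits is worth a factor $\Theta(b^\kappa)$ on one side and $\Theta(2^{\theta b})$ on the other, in the worst case.
2. For exact state-independent pruners of fixed width, we find the complexity as a function of the number of actions, the depth, and the number of tied optimal actions (Theorem 5.5). In deep games, the worth of the pruner depends on the ties and not on the number of actions.
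3. For noisy rewards, an inexact critic and an inexact pruner, we observe that $2M-1$ pruned searches replace knowledge of the pruner (Proposition 5.7). We do not prove matching bounds in this setting.

## 2 Related Work

**Search with pruned actions.** The analysis of Guo et al. (2024) builds on the polynomial-bonus MCTS of Shah et al. (2020). Orseau and Munos (2024) show that such rules can need a number of simulations that is doubly exponential in the depth. Their bounds concern particular algorithms, while ours hold for all algorithms. Smith and Nau (1994) and Lim and Lee (2006) study how the errors of a given pruning rule reach the root. The killer and history heuristics (Akl and Newborn, 1977; Schaeffer, 1989) reuse actions that succeeded at other states. Theorem 5.5 is a worst-case analysis of that idea.

**Randomized game-tree evaluation.** The rate (1) goes back to Snir (1985) and Saks and Wigderson (1986), and Santha (1995) extended the lower bound to bounded error. We use these results in a "hidden bit" form. This form is related to sabotage complexity (Ben-David and Kothari, 2018) and appears, with a substitution lemma, in Ben Daniel (2026). Lemmas 3.1, D.1 and D.2 are versions of these known facts, which we prove for completeness.

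**Learning from a class of candidates.** For one agent, the sample complexity of competing with $M$ policies can be linear in $M$. Jia et al. (2023) characterize it, given a generative model, by counting the states that the class can reach. A similar count appears in Lemma 5.2. We also borrow the following ideas:

- solution trees (Knuth and Moore, 1975);
- testing a restricted solution against deviations (McMahan et al., 2003);
- plurality voting with counterexamples (Angluin, 1988; Littlestone, 1988);
- bounded search trees for hitting sets (Downey and Fellows, 1999);
- playing conflicting claims against each other (Feige and Kilian, 1997);
- sparsifying a hard distribution by sampling (Lipton and Young, 1994).

## 3 Preliminary

### 3.1 Games and Pruners

The action set is $\mathcal A=[K]$. A state is a sequence of at most $2H$ actions, and $s\circ a$ denotes $s$ followed by $a$. The root $s_0$ is the empty sequence, and the height of $s$ is $h(s)=2H-|s|$. The max player moves first and the players alternate.

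Each leaf pays the max player an amount in a known finite set $Y\subset\mathbb R$ with $|Y|\ge2$. We write $\ell=\lceil\log_2|Y|\rceil$. A *simulation* reveals the payoff of one chosen leaf.

Let $v(s)$ be the value for the player to move. It equals the payoff at a leaf, and elsewhere

$$v(s)=\max_{a\in\mathcal A}\,-v(s\circ a).$$

Actions that attain the maximum are *optimal*. The goal is to find $V^\star=v(s_0)$.

A *pruner of width $j$* assigns a $j$-element set $\pi(s)\subseteq\mathcal A$ to each non-leaf state. The pruned value $v_\pi$ is defined at every state by the same recursion, with the maximum taken over $\pi(s)$. The pruner is *exact* if every $\pi(s)$ contains an optimal action, and in that case $v_\pi=v$. We identify a set $S\subseteq\mathcal A$ with the state-independent pruner $\pi\equiv S$.

The *complexity* of a class of games is the least worst-case expected number of simulations of a randomized algorithm that outputs $V^\star$ with probability at least $2/3$ on every game in the class. Computation, including the evaluation of candidate pruners, is free. A subscript $k$, as in $O_k$, means that the constant depends only on $k$.

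### 3.2 Randomized Tree Search

The number $\lambda_j$ is the positive root of $\lambda^2=\frac{j-1}{2}\lambda+j$. It increases with $j$. We have $\lambda_1=1$, and $\lambda_j^2>j$ for $j\ge2$.

**Lemma 3.1 (Search with a given pruner).** *For any pruner $\pi$ of width $j$ and any state $s$, the value $v_\pi(s)$ can be computed without error using at most $2\ell\lambda_j^{h(s)}$ simulations in expectation. The games for which $[k]$ is an exact pruner have complexity at least $\lambda_k^{2H}/6$.*

*Proof.* The upper bound is proved in Appendix D and the lower bound in Appendix A.3. ∎

## 4 Algorithm

Algorithm 1 searches with a guessed pruner, audits the answer, and uses each failed audit to discard candidates.

> **Algorithm 1: Self-play search with an unknown pruner**
>
> **Input:** a class $\Pi$ of pruners of width $k$, and a depth $d\le2H$.
>
> Set $\mathcal V\leftarrow\Pi$. Run the search of Lemma 3.1 at full width on the first $d$ levels. Obtain the value of each depth-$d$ state it requests from Evaluate. All calls share $\mathcal V$.
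>
> **Evaluate$(s)$:** repeat the following steps.
> 1. Let $\pi$ be the plurality pruner: $\pi(u)$ is a most frequent set among the $\pi'(u)$ with $\pi'\in\mathcal V$.
> 2. If Audit$(\pi,\mathcal V,s)$ passes, return $v_\pi(s)$. Otherwise let $(u,a)$ be the violation it returns.
> 3. While Audit$(\pi,\mathcal V,u\circ b)$ returns a violation for some $b\in\mathcal A$, replace $(u,a)$ by that violation.
> 4. Delete from $\mathcal V$ every $\pi'$ with $\pi'(u)=\pi(u)$.

**Audit.** A *violation* of $\pi$ is a pair $(u,a)$ with

$$-v_\pi(u\circ a)>v_\pi(u).$$

The procedure Audit$(\pi,\mathcal P,s)$ takes a pruner $\pi$ of width at most $k$, a family $\mathcal P$ of pruners of width $k$, and a state $s$. It calls one player the defender and the other the challenger. It then explores all plays from $s$ in which

- the defender always takes the smallest action of $\pi(u)$ that attains $v_\pi(u)$, and
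- all actions of the challenger are allowed by a single member of $\mathcal P$.

Pruned values are computed by Lemma 3.1, and both assignments of the two roles are explored. If an explored move of the challenger is a violation, the audit returns it. Otherwise the audit *passes*.

**Elimination.** A violation at $u$ shows that $\pi$ fails somewhere in the subtree of $u$, but not necessarily at $u$ itself. Step 3 descends until the values of all children of the violating state are certified. At that point $\pi(u)$ is known to contain no optimal action.

## 5 Theory

We first consider an arbitrary finite class of pruners. One example is the class obtained from all $M=2^b$ settings of a model with $b$ bits of parameters.

**Assumption 5.1 (Unknown exact pruner).** The algorithm knows a class $\Pi$ of at most $M$ pruners of width $k$, and some member of $\Pi$ is exact.

Let $N(M,H)$ be the largest complexity, over all such classes $\Pi$, of the games that satisfy Assumption 5.1. Our upper bounds rest on the following lemma.

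**Lemma 5.2 (Audit).** *If $\mathcal P$ contains an exact pruner and Audit$(\pi,\mathcal P,s)$ passes, then $v_\pi(s)=v(s)$. For any $\mathcal P$, if $\pi$ has width $j\le k$ and $s$ has height $h$, the expected cost of the audit is*

$$O_k\Bigl(\ell\sum_{i=0}^{h}\min\bigl\{K^{\lceil i/2\rceil},\,|\mathcal P|\,k^{\lceil i/2\rceil}\bigr\}\,\lambda_j^{h-i}\Bigr).\tag{2}$$

*Proof.* The proof is in Appendix A.1. ∎

**Theorem 5.3 (General pruners).** *Fix $2\le k<K$ and $Y$. The constants below may depend on these, but not on $M$ or $H$.*

1. *If $K<\lambda_k^2$, $M\ge2$ and $\log M\le\lambda_K^{2H}$, then*
$$N(M,H)=\Theta\bigl((\log M)^{\kappa}\,\lambda_k^{2H}\bigr),\qquad\kappa=1-\frac{\log\lambda_k}{\log\lambda_K}.$$
2. *If $K>\lambda_k^2$ and $1\le M\le(K/k)^H$, then*
$$N(M,H)=\Theta\bigl(M^{\theta}\,\lambda_k^{2H}\bigr),\qquad\theta=\frac{\log(K/\lambda_k^2)}{\log(K/k)}.$$

*Algorithm 1 attains both upper bounds and never errs.*

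*Proof.* The proof is in Appendices A.2–A.4. ∎

The two cases cover all pairs but one. Indeed, $K=\lambda_k^2$ forces $\lambda_k$ to be rational, so $(k+7)^2-48$ must be a square. For $k\ge2$ this gives $(K,k)=(16,6)$. For that pair, our proofs only place the factor between orders $(\log M)^\kappa$ and $(\log M)^{1+\kappa}$.

We now turn to state-independent pruners, for which $M=\binom Kk$. Here the question is the dependence on $K$, which Theorem 5.3 hides in its constants. The answer also depends on ties.

**Definition 5.4 (Ties).** A game has *at most $r$ ties* if, at every state, either all actions are optimal or at most $r$ are.

The case $r=K$ is no restriction. The case $r=1$ includes games with a unique optimal action everywhere, the condition used in the bandit analysis of Guo et al. (2024). It also includes win–lose games in which every winning position has a single winning move.

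**Theorem 5.5 (State-independent pruners).** *Let $2\le k<K$, $1\le r\le K$ and $H\ge k$. Consider the games with at most $r$ ties for which some unknown $k$-set $\tilde{\mathcal A}$ is an exact pruner. Their complexity is $\Omega_k(\Phi)$ and $O_k(\ell\,\Phi)$, where*

$$\Phi=K^kk^H+\sum_{j=1}^{k}r^jK^{k-j}\lambda_j^{2H}.$$

*If $r=1$, there is also an algorithm that never errs and returns either $V^\star$ or an exact $k$-set, at expected cost*

$$O_k\bigl(\ell\,K^kH\max\{k,\lambda_{k-1}^2\}^H\bigr).\tag{3}$$

*Proof.* The proof is in Appendix B. ∎

The $j$-th term of the sum comes from games whose lower levels use only $j$ of the $k$ actions, each tied with $r-1$ others. The remaining $k-j$ actions matter only near the root and must be guessed.

Define the *speed-up* as the complexity in Theorem 5.5 divided by the complexity of the same games when an exact $k$-set is supplied.

**Corollary 5.6.** *Fix $k\ge2$ and $Y$, and let $K>k$ and $H\ge k$.*

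1. *With no restriction on ties, the speed-up is $\Theta(K^k)$.*
2. *With at most $r$ ties, it is $\Theta(r^k)$ once $H\ge C_k\log K$, for a constant $C_k$.*
3. *For $r=1$ and fixed $K$, it tends to $1$ as $H\to\infty$.*

*Proof.* The denominator is $\Theta(\lambda_k^{2H})$ by Lemma 3.1, whose hard games have $r=1$. Since $\max\{k,\lambda_{k-1}^2\}<\lambda_k^2$, the term $j=k$ dominates $\Phi$ in the first two cases. In the third case, (3) is $o(\lambda_k^{2H})$. We run that algorithm and, if it returns a set, follow it with the best algorithm for a supplied pruner. ∎

Thus the saving $(K/k)^2$ suggested by the MCTS bound can be wrong in either direction. For $k\ge3$ and large $K$, the true saving can be much larger. In deep games with $r=1$, learning the pruner is exponentially cheaper than the worst-case cost of using it once.

Finally, consider the full model of Guo et al. (2024). The game has an infinite horizon, bounded random rewards, a discount $\gamma<1$ per round, and a critic with $\|\hat V-V^\star\|_\infty\le\varepsilon_0$. Call a pruner *$\varepsilon$-accurate* if, at every state, it keeps an action whose optimal action value is within $\varepsilon$ of the best for the mover. A LogSumExp pruner error $\varepsilon_1(\tau)$ in their sense implies this with $\varepsilon=\varepsilon_1(\tau)+(\log K)/\tau$.

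Let $G(\pi,\pi')$ be the value of the $H$-round game with terminal payoff $\hat V$, when the max player is restricted to $\pi$ and the min player to $\pi'$.

**Proposition 5.7 (Inexact pruners and noise).** *Suppose one of $M$ known pruners is $\varepsilon$-accurate. Suppose also that one call to a planner estimates any requested $G(\pi,\pi')$ within $\eta$, with probability at least $1-\delta/(2M)$. Then $2M-1$ calls give an estimate $\tilde V$ such that, with probability at least $1-\delta$,*

$$|\tilde V-V^\star(s_0)|\le\eta+\gamma^H\varepsilon_0+\frac{\varepsilon}{1-\gamma}.$$

*Proof.* The proof is in Appendix C. ∎

For a state-independent pruner, the terms $\epsilon_{\rm critic}$ and $\epsilon_{\rm pruner}$ are therefore attainable without any LLM pruner. This takes $2\binom Kk-1$ searches of width $k$, whatever the depth.

## 6 Examples

The table evaluates Theorem 5.3 at $K=35$, a commonly quoted branching factor for chess. It shows worst-case growth rates in $M$ only. The hidden constants are large, and we make no claim about chess itself.

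| Width $k$ | $\lambda_k^2$ | Factor saved by being given the pruner |
|---|---|---|
| 2 | 2.8 | $M^{0.88}$ |
| 5 | 11.9 | $M^{0.55}$ |
| 9 | 31.4 | $M^{0.08}$ |
| 10 | 37.6 | $(\log M)^{0.38}$ |
| 20 | 127.1 | $(\log M)^{0.18}$ |

## 7 Conclusion

We have measured what an exact pruner contributes to noiseless self-play search. A pruner wider than about $2\sqrt K$ can be replaced by learning, at a factor sublinear in its description length. A narrower pruner can be worth a factor exponential in that length. A state-independent pruner never changes the growth rate of the worst-case cost with depth. An explanation of savings that grow with depth must therefore, in this model, use the LLM's dependence on the state.

Three questions remain open: the pair $(K,k)=(16,6)$, the best dependence of the constants on $k$, and whether the threshold persists for inexact pruners.

## Appendix A: General Pruner Analysis

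### A.1 Proof of Lemma 5.2

Let $\pi^\star\in\mathcal P$ be exact and suppose the audit passes. Fix the roles, and consider the explored plays in which the challenger follows $\pi^\star$. We show by induction on the height that $v\ge v_\pi$ at the defender's states and $v\le v_\pi$ at the challenger's states. The two values agree at leaves.

If the defender plays $b$ at $u$, then

$$v(u)\ge-v(u\circ b)\ge-v_\pi(u\circ b)=v_\pi(u).$$

At a state of the challenger, exactness and the absence of violations give

$$v(u)=\max_{a\in\pi^\star(u)}-v(u\circ a)\le\max_{a\in\pi^\star(u)}-v_\pi(u\circ a)\le v_\pi(u).$$

The two assignments of roles together give $v(s)=v_\pi(s)$.

For the cost, an explored state $i$ levels below $s$ is determined by the challenger's actions, of which there are at most $t=\lceil i/2\rceil$. There are at most $K^t$ such sequences, and each member of $\mathcal P$ allows at most $k^t$ of them. Each explored state needs at most $k+1$ applications of Lemma 3.1, at height at most $h-i$. This proves (2). ∎

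### A.2 Upper Bounds in Theorem 5.3

**Correctness.** Suppose $\mathcal V$ contains an exact pruner. By Lemma 5.2, any value returned in Step 2 is correct.

Step 3 terminates because each replacement lowers the height of $u$. When it ends, Lemma 5.2 gives $v_\pi(u\circ b)=v(u\circ b)$ for every $b$. Hence

$$-v(u\circ a)>v_\pi(u)=\max_{b\in\pi(u)}-v(u\circ b).$$

So $\pi(u)$ contains no optimal action, and Step 4 deletes no exact pruner. By the plurality rule, it deletes at least a fraction $c=1/\binom Kk$ of $\mathcal V$. Step 4 is therefore executed at most $c^{-1}\log M$ times in the whole run.

**Cost.** Define

$$\alpha(m)=\sum_{t\ge0}\min\{K^t,mk^t\}\,\lambda_k^{-2t}.$$

One iteration of Evaluate at height $h$ runs at most $K$ audits at each height up to $h$. By (2) and $\lambda_k>1$, its expected cost given the past is $O(\alpha(|\mathcal V|)\lambda_k^h)$.

Split the sum defining $\alpha$ at $t=\log m/\log(K/k)$. The terms beyond this point decay geometrically because $k<\lambda_k^2$. Thus

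$$\alpha(m)=\begin{cases}O(1)&\text{if }K<\lambda_k^2,\\ O(1+\log m)&\text{if }K=\lambda_k^2,\\ O(m^\theta)&\text{if }K>\lambda_k^2.\end{cases}$$

If $K>\lambda_k^2$, take $d=0$. After $i$ iterations we have $|\mathcal V|\le(1-c)^iM$. The total cost is at most a constant times

$$\sum_{i\ge0}(1-c)^{i\theta}M^\theta\lambda_k^{2H}=O(M^\theta\lambda_k^{2H}).$$

If $K\le\lambda_k^2$, take the least $d\ge0$ with $\lambda_K^d\ge\log M$. The hypothesis on $M$ ensures $d\le2H$. The top-level search makes $O(\lambda_K^d)$ calls to Evaluate in expectation. Every iteration either ends a call or executes Step 4. The total cost is therefore

$$O\bigl((\lambda_K^d+\log M)\,\alpha(M)\,\lambda_k^{2H-d}\bigr)=O\bigl(\alpha(M)(\log M)^\kappa\lambda_k^{2H}\bigr),$$

where we used $(\lambda_K/\lambda_k)^d=(\lambda_K^d)^\kappa$. ∎

### A.3 Lower Bound for Narrow Pruners

All our lower bounds use only two payoffs, which we call a win and a loss for the max player.

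Label the leaves of a complete $j$-ary tree with bits. Give an inner node the label $1$ exactly when some child has label $0$. Thus label $1$ means that the player to move wins. The labelling is *reluctant* if no node has two children labelled $0$.

**Gadgets.** Let $C_1,\dots,C_j\subseteq\mathcal A$ be disjoint and nonempty. A reluctant tree defines a subgame of the same height as follows. Any action in $C_i$ leads to the $i$-th child. The first player to take an action outside $\bigcup_iC_i$ loses, whatever follows.

The player to move at a node wins exactly when its label is $1$. At an inner node labelled $1$, the optimal actions form one of the sets $C_i$. At every other state of the subgame, all actions are optimal.

**Password games.** Let $0\le t\le H$ and $X\subseteq\mathcal A^t$. During the first $t$ rounds the min player's actions have no effect, and the max player's actions spell a word $x$. If $x\notin X$, the max player loses. Otherwise play continues in a gadget $z_x$ of height $2H-2t$, whose root label we call $y_x$. We require that at most one $y_x$ equal $1$.

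The max player wins exactly when $y\ne0$. During the first $t$ rounds all actions are optimal, with one exception. If $y_x=1$ and the max player is to move after spelling a prefix of $x$, then the next letter of $x$ is the only optimal action.

**Lemma A.1.** *For fixed $X$ and $C_1,\dots,C_j$, the password games have complexity at least $|X|\,\lambda_j^{2H-2t}/6$.*

*Proof.* By Lemma D.2, an algorithm of cost $N$ yields a randomized decision tree that decides whether $y=0$. It errs with probability at most $1/3$ and reads at most $2N/\lambda_j^{2H-2t}$ bits of $y$ in expectation.

Its runs on $0$ and on the unit vector at $x$ coincide until $y_x$ is read. So on input $0$ it reads each $y_x$ with probability at least $1/3$. Summing over $x$ proves the claim. ∎

Taking $t=0$, $j=k$ and $C_i=\{i\}$ gives the lower bound in Lemma 3.1.

For part 2 of Theorem 5.3, keep $j=k$ and $C_i=\{i\}$, and let

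$$t=\Bigl\lfloor\frac{\log M}{\log(K/k)}\Bigr\rfloor\le H.$$

Draw $M$ independent boxes $T_1\times\dots\times T_t$, where the $T_i$ are independent uniform $k$-subsets of $\mathcal A$. A given word lies in one box with probability $(k/K)^t\ge1/M$. It is therefore covered with probability at least $1-1/e$. Fix boxes whose union $X$ has size at least $K^t/2$.

Associate with each box the pruner that keeps $T_i$ in round $i\le t$ and keeps $[k]$ afterwards. In every password game on $X$, one of these pruners is exact. Lemma A.1 gives

$$N(M,H)\ge\tfrac1{12}(K/\lambda_k^2)^t\lambda_k^{2H}=\Omega(M^\theta\lambda_k^{2H}).\qquad∎$$

### A.4 Lower Bound for Wide Pruners

We place a hard $K$-ary tree of height $d$ above hard $k$-ary trees. Describing an arbitrary reluctant top tree would take on the order of $K^d$ bits. We show that a subfamily described by $O(\lambda_K^d)$ bits is already hard. The argument works for every $K>k$.

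**A small hard family.** Fix $d\le2H$, and put $n=K^d$ and $q=\lfloor\lambda_K^d/20\rfloor$. Let $D_0,D_1$ be the laws of the two sides of a marked $K$-ary tree of height $d$, as defined in Appendix D. The two sides differ only at the hidden leaf. By Lemma D.1, the acceptance probabilities of a depth-$q$ decision tree under $D_0$ and $D_1$ differ by at most $2q/\lambda_K^d\le1/10$.

Draw $m=2400\cdot4^qn$ independent samples from each $D_b$, and let $\hat D_b$ be their empirical distribution. The cube $\{0,1\}^n$ has $3^n$ subcubes. By Hoeffding's inequality, the probability that $\hat D_b$ and $D_b$ differ by more than $2^{-q}/40$ on some subcube, for some $b$, is at most

$$4\cdot3^n\exp(-m4^{-q}/800)=4\cdot3^ne^{-3n}<1.$$

Fix samples for which this does not happen. A depth-$q$ tree accepts a disjoint union of at most $2^q$ subcubes. Its acceptance probabilities under $\hat D_0$ and $\hat D_1$ therefore differ by at most

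$$\frac1{10}+\frac2{40}=\frac3{20}.\tag{4}$$

By averaging, the same holds for randomized trees of depth $q$.

**The games.** For each sampled string $y$, attach to every depth-$d$ state $u$ a $k$-ary gadget with $C_i=\{i\}$, height $2H-d$ and root label $y_u$. The max player wins exactly when the root label of $y$ is $1$.

Define a pruner $\pi_y$ as follows. Above depth $d$ it keeps a $k$-set that contains the winning action, whenever there is one. From depth $d$ onwards it keeps $[k]$. This pruner is exact for every choice of the gadgets. There are at most $2m$ such pruners, and $\log(2m)\le C\lambda_K^d$ for a constant $C\ge1$ depending only on $K$.

**The bound.** Suppose an algorithm solves these games at cost $N$. Lemma D.2 gives a decision tree that computes the root label of every sampled $y$ with error at most $1/3$. It reads at most $L=2N/\lambda_k^{2H-d}$ bits in expectation.

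Make this tree reject whenever it is about to exceed $q$ reads. By Markov's inequality, its acceptance probabilities under $\hat D_1$ and $\hat D_0$ then differ by at least $1/3-L/(q+1)$. Comparing with (4) gives $L\ge(q+1)/6\ge\lambda_K^d/120$. Hence

$$N\ge\tfrac1{240}\lambda_K^d\lambda_k^{2H-d}=\tfrac1{240}(\lambda_K^d)^\kappa\lambda_k^{2H}.$$

Choose the largest $d\in\{0,\dots,2H\}$ with $C\lambda_K^d\le\log M$. Since $\log M\le\lambda_K^{2H}$, this choice satisfies $\lambda_K^d\ge\log M/(C\lambda_K)$. If there is no such $d$, then $\log M<C$ and Lemma 3.1 suffices. This completes the proof of Theorem 5.3. ∎

## Appendix B: State-Independent Pruner Analysis

### B.1 Lower Bound

It suffices to prove a lower bound for each of the $k+1$ terms of $\Phi$. We apply Lemma A.1 in each case.

For the first term, let $t=H$ and let $X$ be the set of words with at most $k$ distinct letters. The gadgets are single leaves. These games have $r=1$. Any $k$-set that contains the letters of the password, if there is one, is exact. Counting the words whose first $k$ letters are distinct gives

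$$|X|\ge\binom Kk k^{H-k}=\Omega_k(K^kk^H).$$

For the $j$-th term of the sum, take disjoint sets $C_1,\dots,C_k$ with

$$|C_i|=\min\{r,\lfloor K/k\rfloor\}\ge\frac r{2k}\quad(i\le j),\qquad|C_i|=\lfloor K/k\rfloor\ge\frac K{2k}\quad(i>j).$$

Let $t=k$ and $X=C_1\times\dots\times C_k$, and use $j$-ary gadgets on $C_1,\dots,C_j$. These games have at most $r$ ties.

The letters of any word in $X$ meet every $C_i$. So the letters of the password form an exact $k$-set, and when $y=0$ the letters of any word in $X$ do. Lemma A.1 gives the bound $\Omega_k(r^jK^{k-j}\lambda_j^{2H})$. ∎

### B.2 Extracting an Action from a Violation

Fix an exact $k$-set $\tilde{\mathcal A}$. A *hypothesis* is a set $U\subseteq\mathcal A$ of size $j\le k$, and it is *true* if $U\subseteq\tilde{\mathcal A}$. Its *playing set* is $S=U$, except that $S=\{1\}$ when $U$ is empty. Let $\mathcal P(U)$ be the family of $k$-sets containing $U$, so that $|\mathcal P(U)|\le K^{k-j}$.

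In this appendix we set $\lambda_0=1$ and define

$$g_j(h)=\sum_{i=0}^hk^{i/2}\lambda_j^{h-i},\qquad E_j(h)=\ell K^{k-j}g_j(h).$$

By (2), an audit of $S$ against $\mathcal P(U)$ at height $h$ costs $O_k(E_j(h))$. We also have $g_j(h-1)\le g_j(h)/\sqrt k$.

Given a violation $(u,a)$ of $S$, we *split* $U$ as follows. If $j=k$, return $\emptyset$. Otherwise run the following stages, for $i=1,2,\dots$

1. Compute $Q(b)=-v_S(u\circ b)$ for every $b\in\mathcal A$, and let $W$ be the set of maximizers. Since $(u,a)$ is a violation, $W$ is disjoint from $S$.
2. Draw a uniformly random subset $B\subseteq W$ of size $\min\{|W|,\,i+k+3\}$.
3. Run Audit$(S,\mathcal P(U),u\circ b)$ for every $b\in S\cup B$. Run Audit$(S,\mathcal P(U\cup\{b\}),u\circ b)$ for every $b\notin U$.
4. If some audit returns a violation, start the next stage with that violation. Otherwise return $W$ if $|W|<2r$, and return $\emptyset$ if not.

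**Lemma B.1.** *A split has expected cost $O_k(E_j(2H))$ and returns fewer than $2r$ actions, all outside $U$. If $U$ is true, the returned set meets $\tilde{\mathcal A}$ with probability at least $1-2^{-k-3}$. When $r=1$, this probability is $1$.*

*Proof.* In stage $i$, the children of $u$ have height at most $2H-i$. Since $j<k$, Step 1 costs $O(E_j(2H-i))$. In Step 3, the first group has at most $i+2k+3$ audits, each costing $O_k(E_j(2H-i))$. The second group has at most $K$ audits, each costing $O_k(E_j(2H-i)/K)$. The total is

$$O_k\Bigl(\sum_{i\ge1}i\,k^{-i/2}E_j(2H)\Bigr)=O_k(E_j(2H)).$$

Now let $U$ be true. Then $j<k$, because $\tilde{\mathcal A}$ has no violations. In the last stage all audits pass, so Lemma 5.2 gives

$$Q(b)=-v(u\circ b)\qquad\text{for all }b\in\tilde{\mathcal A}\cup S\cup B.$$

Exactness gives $v(u)=\max_{b\in\tilde{\mathcal A}}Q(b)\le\max Q$. Since $B$ is a nonempty subset of $W$, we also have $v(u)\ge\max Q$. It follows that $W$ meets $\tilde{\mathcal A}$, that every action in $B$ is optimal, and that no action in $S$ is optimal. In particular, $u$ has at most $r$ optimal actions.

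The split can therefore fail only if, in some stage $i$, the state $u$ has at most $r$ optimal actions, $|W|\ge2r$, and every action in $B$ is optimal. Given the past, this event has probability at most $2^{-(i+k+3)}$. Summing over $i$ gives the stated bound. For $r=1$ the event is impossible, since $|W|\ge2$ implies $|B|\ge2$. ∎

### B.3 Resolving Conflicting Values

A false hypothesis can pass its audit with a wrong value. The next lemma handles this case.

**Lemma B.2.** *Let $S,S'$ be nonempty sets of at most $k$ actions with $v_S(s_0)>v_{S'}(s_0)$. A violation of one of them can be found at expected cost $O_k(\ell\lambda_k^{2H})$.*

*Proof.* Play one game in which the max player takes actions attaining $v_S$ and the min player takes actions attaining $v_{S'}$. Let $V_S(s)=(-1)^{|s|}v_S(s)$ be the pruned value for the max player, and define $V_{S'}$ in the same way. The difference $V_S-V_{S'}$ is positive at the root and zero at the leaf, so it decreases at some move.

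If this is a move of the max player, then $V_S$ is unchanged and $V_{S'}$ rises, which is a violation of $S'$. If it is a move of the min player, then $V_{S'}$ is unchanged and $V_S$ falls, which is a violation of $S$.

Each height requires $O(k)$ applications of Lemma 3.1, and their costs sum geometrically. ∎

### B.4 Completing the Proof of Theorem 5.5

**The procedure.** To *open* a hypothesis $U$, run Audit$(S,\mathcal P(U),s_0)$. If the audit passes, $U$ becomes a *claimant* with claim $v_S(s_0)$. Otherwise split $U$, and open $U\cup\{b\}$ for each returned action $b$.

Start by opening $\emptyset$. While two claimants have different claims, apply Lemma B.2 to their playing sets. Remove the claimant for which a violation is found, split it, and open its extensions as above. When all claims agree, output the common claim. If no claimant remains, output anything.

The hypotheses form a tree with at most $(2r)^j$ nodes of size $j$. Each node is opened once and split at most once. Each use of Lemma B.2 causes a split, so the procedure terminates.

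**Correctness.** The hypothesis $\emptyset$ is true. Starting from it, follow a true extension each time the current hypothesis is split. This chain contains at most $k$ splits. By Lemma B.1, it breaks with probability at most $k2^{-k-3}\le1/16$.

If the chain does not break, it ends at a true hypothesis that is still a claimant at termination. By Lemma 5.2, its claim is $V^\star$.

**Cost.** The uses of Lemma B.2 cost $O_k(\ell r^k\lambda_k^{2H})$ in total. Openings and splits cost

$$O_k\Bigl(\ell\sum_{j=0}^kr^jK^{k-j}g_j(2H)\Bigr).$$

We check that each summand is $O_k(\Phi)$.

- If $\lambda_j^2<k$, then $g_j(2H)=O_k(k^H)$, and the summand is $O_k(K^kk^H)$.
- If $\lambda_j^2>k$, then $j\ge1$ and $g_j(2H)=O_k(\lambda_j^{2H})$.
- If $\lambda_j^2=k$, then $1\le j<k$ and $g_j(2H)=(2H+1)k^H$. Consider the terms $K^kk^H$ and $r^{j+1}K^{k-j-1}\lambda_{j+1}^{2H}$ of $\Phi$. Their geometric mean is at least $r^jK^{k-j}k^H(\lambda_{j+1}/\lambda_j)^H$, which dominates the summand up to a constant.

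This proves the bound $O_k(\ell\,\Phi)$.

**The case $r=1$.** By Lemma B.1, each split of a true hypothesis returns exactly one action, and that action lies in $\tilde{\mathcal A}$. The hypotheses therefore form a single chain of true sets.

Stop at the first claim, which equals $V^\star$, or as soon as a hypothesis reaches size $k$, in which case it equals $\tilde{\mathcal A}$. Only hypotheses with $j<k$ are opened, and for these

$$g_j(2H)\le(2H+1)\max\{k,\lambda_{k-1}^2\}^H.$$

This gives (3). ∎

## Appendix C: Inexact Pruner Analysis

We prove Proposition 5.7 using the following result (Dallant et al., 2023, Theorem 8, applied to the transpose; the algorithm adapts Bienstock et al., 1991).

> A deterministic algorithm reads at most $2M-1$ entries of any real $M\times M$ matrix and returns a number $w$ such that every row has an entry at most $w$ and every column has an entry at least $w$.

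Let $\pi^\star$ be $\varepsilon$-accurate. Define $e_0=\varepsilon_0$ and $e_n=\varepsilon+\gamma e_{n-1}$, so that $e_H\le\gamma^H\varepsilon_0+\varepsilon/(1-\gamma)$.

Restricting the max player to $\pi^\star$ lowers the one-round Bellman update of $V^\star$ by at most $\varepsilon$. Restricting the min player cannot lower it. By induction on the number of rounds, and by the symmetric argument for the min player, every pruner $\pi$ satisfies

$$G(\pi^\star,\pi)\ge V^\star(s_0)-e_H,\qquad G(\pi,\pi^\star)\le V^\star(s_0)+e_H.$$

Run the matrix algorithm on $G$, answering each read with the planner's estimate. With probability at least $1-\delta$, all estimates are accurate to within $\eta$. Fill the unread entries with their true values, which does not change the run.

On this event, the row indexed by $\pi^\star$ gives $w\ge V^\star(s_0)-e_H-\eta$. The column indexed by $\pi^\star$ gives $w\le V^\star(s_0)+e_H+\eta$. We output $\tilde V=w$. ∎

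## Appendix D: Auxiliary Lemmas

Fix $j\ge1$. Define $c_0(0)=c_1(0)=1$ and

$$c_0(h)=j\,c_1(h-1),\qquad c_1(h)=c_0(h-1)+\tfrac{j-1}2\,c_1(h-1).$$

This recursion has nonnegative coefficients and the eigenvector $(j/\lambda_j,1)$ with eigenvalue $\lambda_j$. Since $1\le j/\lambda_j\le2$, comparison with this eigenvector gives

$$\lambda_j^h/2\le c_b(h)\le2\lambda_j^h\qquad(b=0,1).\tag{5}$$

*Proof of the upper bound in Lemma 3.1.* Binary search over $Y$ reduces the problem to $\ell$ win–lose games on a $j$-ary tree. In each of them, evaluate the children of a node recursively in uniformly random order, and stop at the first child labelled $0$.

At a node labelled $0$, this evaluates $j$ children labelled $1$. At a node labelled $1$, it evaluates one child labelled $0$ and, in expectation, at most $(j-1)/2$ children labelled $1$. By induction, a node with label $b$ and height $h$ costs at most $c_b(h)$. Now apply (5). ∎

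A *marked tree* of height $h$ is a random pair $(z^0,z^1)$ of leaf labellings of the $j$-ary tree, called its *sides*, together with a *hidden leaf*. At height $0$, we set $z^b=b$ and the only leaf is hidden.

At height $h\ge1$, draw independent marked trees for the $j$ children and choose one child uniformly at random. In $z^b$, the chosen child shows its side $1-b$ and all other children show their side $1$. The hidden leaf is that of the chosen child. By induction, $z^b$ is reluctant with root label $b$, and the two sides differ only at the hidden leaf.

**Lemma D.1 (Hidden leaf).** *Suppose a randomized algorithm, run on $z^b$, reads the hidden leaf with probability $p$. Then its expected number of reads is at least $c_b(h)\,p\ge p\lambda_j^h/2$.*

*Proof.* We use induction on $h$; the case $h=0$ is immediate. The induction hypothesis applies to the reads inside any one child, with the other children treated as internal randomness.

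For $b=0$, all children show side $1$, and the run is independent of which child was chosen. Let $p_i$ be the probability of reading the hidden leaf of child $i$. Then $p=\frac1j\sum_ip_i$, and the cost is at least $c_1(h-1)\sum_ip_i=c_0(h)\,p$.

For $b=1$, let $F(i\mid m)$ be the probability of reading the hidden leaf of child $i$ when child $m$ is chosen. Then $p=\frac1j\sum_mF(m\mid m)$.

Fix $i\ne m$, and let all other children show side $1$. Until it reads the hidden leaf of $i$ or of $m$, the run does not depend on which sides these two children show. Let $f_i$ be the probability that it reads one of these two leaves and the first one read is that of $i$. Define $f_m$ likewise. Then

$$F(i\mid m)+F(m\mid i)\ge f_i+f_m\ge\tfrac12\bigl(F(i\mid i)+F(m\mid m)\bigr).$$

Summing over unordered pairs gives $\sum_m\sum_{i\ne m}F(i\mid m)\ge\frac{j-1}2\sum_mF(m\mid m)$. The cost is therefore at least

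$$\frac1j\sum_m\Bigl(c_0(h-1)F(m\mid m)+c_1(h-1)\sum_{i\ne m}F(i\mid m)\Bigr)\ge c_1(h)\,p.\qquad∎$$

**Lemma D.2 (Substitution).** *Consider a family of games indexed by all tuples $(z_1,\dots,z_n)$ of reluctant $j$-ary trees of height $h$ whose vector $y$ of root labels lies in a given set. Suppose the value depends only on $y$, and the payoff of each leaf is a fixed function of at most one bit of the tuple. If an algorithm solves this family at expected cost $N$, then a randomized decision tree computes the value from $y$ with error at most $1/3$, reading at most $2N/\lambda_j^h$ bits in expectation.*

*Proof.* Draw independent marked trees $(z_i^0,z_i^1)$ and simulate the algorithm on $(z_i^{y_i})_{i\le n}$. The bit $y_i$ is needed only when the hidden leaf of tree $i$ is read. By Lemma D.1, the probability of this is at most $2\lambda_j^{-h}$ times the expected number of reads in tree $i$. Summing over $i$ proves the lemma. ∎
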